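# Sparse Recovery of Value Functions with OMP-TD: A Necessary and Sufficient Condition on the Markov Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** OMP-TD selects features for least-squares temporal difference learning by repeatedly adding the feature most correlated with the Bellman residual. Painter-Wakefield and Parr (2012) found that it performs very well, showed that it can miss an $s$-sparse value function after $s$ steps, and asked for conditions that guarantee sparse recovery. We answer this question for on-policy evaluation with well-conditioned dictionaries. For every Markov operator $P$ on an infinite-dimensional $L^2$ space, the worst-case number of steps lies between $c\,s\,e^{c\Lambda_s}$ and $C\,s\,e^{C\Lambda_s}$, where $\Lambda_s$ is comparable to $\sum_{j\le s}\sigma_j(P-P^*)/j$. Hence $O(s)$ steps suffice if and only if this series converges. This holds, for example, whenever the transition density is square integrable. The upper bound extends to approximate sparsity and to sampled transitions, where it gives the Lasso rate. For arbitrary chains, we obtain linear dependence on $s$ with disjointly supported features or with less frequent refitting.

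## 1. Introduction

Linear approximation is a standard way to evaluate a policy on a large state space. The useful features are rarely known in advance, so they must be selected from a large dictionary. In regression, orthogonal matching pursuit (OMP) does this well. Under a sparse eigenvalue condition, it recovers an $s$-sparse target in $O(s)$ steps (Zhang, 2011).

The counterpart for policy evaluation is OMP-TD (Johns, 2010; Painter-Wakefield and Parr, 2012). Painter-Wakefield and Parr report that it is generally at least as accurate as $\ell_1$-penalized methods and considerably faster. Their recovery result for it is negative: it may select wrong features even from an orthonormal dictionary. They leave open the problem of explaining its performance, for instance by finding realistic conditions under which it recovers sparse value functions.

We solve this problem in the on-policy setting.

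- We bound the number of steps in terms of an index $\Lambda$ that measures how far the chain is from being reversible (Theorem 1).
- We prove a lower bound in terms of the same index for each individual chain (Theorem 2). The two bounds characterize the chains on which OMP-TD matches the regression guarantee (Corollary 1).
- We show that the constant in the exponent of the upper bound is optimal (Theorem 3).
- We give two ways to obtain linear dependence on $s$ without any condition on the chain (Theorem 4).
- We derive a finite-sample bound (Theorem 5).

To our knowledge, these are the first sparse recovery guarantees for OMP-TD.

Generating features from the Bellman residual was analyzed by Parr et al. (2007). Their guarantee needs each new feature to be strongly correlated with the residual. A sparse model only supplies a correlation of order $s^{-1/2}$. Xia and Wainwright (2022) combine boosting with temporal difference refits, and their analysis assumes a reversible chain. For $\ell_1$ methods, see Kolter and Ng (2009) and Ghavamzadeh et al. (2011).

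On the mathematical side, Feischl (2022) showed that the sum of $N$ squared increments of nested Galerkin solutions grows at most like $N^{1-\delta}$ for some $\delta>0$. Gantumur (2026) gives explicit exponents and examples of polynomial growth. A polynomial growth bound leads to a superlinear number of greedy steps. The condition $\sum_j\sigma_j/j<\infty$ defines the Matsaev ideal, whose role in the boundedness of triangular factorizations is classical (Gohberg and Krein, 1970). We need a quantitative estimate at every scale, and a converse in which the bad subspaces are the ones that the greedy rule selects.

Section 2 sets up the problem and Section 3 defines the algorithms. Section 4 states the results, which Section 5 applies to several classes of chains. Section 6 concludes. All proofs are in Appendix A.

## 2. Policy Evaluation in High Dimensions

Consider a Markov chain with invariant probability measure $\nu$. Let $H$ be the real space $L^2(\nu)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The transition operator $P$ satisfies $\|P\|\le1$. The chain is reversible exactly when $P=P^*$.

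Fix a discount factor $\gamma\in(0,1)$ and a reward $R\in H$, and write
$$h=\frac1{1-\gamma},\qquad A=I-\gamma P,\qquad V^*=A^{-1}R .$$
The goal is to approximate the value function $V^*$ with few elements of a dictionary $\varphi_1,\dots,\varphi_p\in H$.

For a finite-dimensional subspace $W$, the least-squares temporal difference (LSTD) solution is the element $V\in W$ satisfying
$$\langle R-AV,w\rangle=0\quad\text{for all }w\in W. \tag{1}$$
It exists and is unique because $\langle Av,v\rangle\ge\|v\|^2/h$.

For a reversible chain, (1) minimizes a quadratic energy, and the gains from successive features telescope. In general there is no such energy. Adding one feature can increase the correlation of the residual with other irrelevant features, and this effect can compound.

## 3. Greedy Temporal Difference Learning

Write $W(J)=\operatorname{span}\{\varphi_j:j\in J\}$. Ties are broken arbitrarily. If every feature has been selected, the iterate stays fixed.

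### 3.1. OMP-TD

**Algorithm 1 (OMP-TD).**

1. Set $J_0=\emptyset$, $V_0=0$ and $k=0$.
2. Compute the Bellman residual $\rho_k=R-AV_k$.
3. Choose $j\notin J_k$ maximizing $|\langle\rho_k,\varphi_j\rangle|$, and set $J_{k+1}=J_k\cup\{j\}$.
4. Let $V_{k+1}$ be the LSTD solution on $W(J_{k+1})$. Increase $k$ and return to step 2.

### 3.2. Delayed Refitting

Kueck et al. (2021) study a boosting algorithm for regression that refits only once every $M$ steps. We use this schedule for the LSTD refit.

**Algorithm 2 (OMP-TD with delay $M$).** Replace step 3 of Algorithm 1 by the following.

3′. Set $J=J_k$. Repeat $M$ times: project $\rho_k$ onto $W(J)^\perp$, and add to $J$ an unselected feature whose inner product with this projection is largest in absolute value. Then set $J_{k+1}=J$.

The case $M=1$ is Algorithm 1.

## 4. Main Results

Throughout, $C$, $C_0$ and $C_1$ are absolute constants. We have not optimized the powers of $h$.

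### 4.1. New Results on OMP-TD

**Assumption 1 (Approximate sparsity).** There is $f=\sum_j\beta_j\varphi_j$ with $\|\beta\|_0\le s$ and $\|V^*-f\|\le\eta$.

**Assumption 2 (Sparse eigenvalues at level $\ell$).** All features satisfy $\|\varphi_j\|\le1$. For some $\mu\in(0,1]$, we have $\|\sum_jx_j\varphi_j\|^2\ge\mu\|x\|_2^2$ whenever $\|x\|_0\le\ell$.

**Comment 1.** Assumption 2 does not involve the transitions. The nonzero coefficients of $\beta$ may be arbitrarily small.

For a bounded operator $Z$, define $\sigma_j(Z)=\inf\{\|Z-F\|:\operatorname{rank}F<j\}$. For compact $Z$, these are the singular values.

**Definition 1 (Irreversibility index).** Let $S=(A+A^*)/2$, $K=(A-A^*)/2$ and $T=S^{-1/2}KS^{-1/2}$. Set
$$\omega_j=\arctan\sigma_j(T),\qquad \Lambda_m=\sum_{j=1}^m\frac{\omega_j}{j}.$$

**Comment 2.** For complex unit vectors $x$, the number $\langle Ax,x\rangle$ lies in the disc of radius $\gamma$ about $1$. Its argument is therefore at most $\arcsin\gamma$ in absolute value, so
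$$\omega_j\le\omega:=\arcsin\gamma.$$
Since $I/h\preceq S\preceq2I$, the numbers $\omega_j$ and $\sigma_j(P-P^*)$ agree up to factors depending only on $\gamma$.

**Theorem 1 (Upper bound for every chain).** *Suppose that Assumption 1 holds, that Assumption 2 holds at level $m+s$, and that*
$$m\ \ge\ C_0\,h^{11}(1+\Lambda_m)^7\,e^{2\Lambda_m/\pi}\,\frac{s}{\mu}. \tag{2}$$
*Then Algorithm 1 satisfies $\|V_m-V^*\|\le16h^{3/2}\eta$. In particular, $V_m=V^*$ if $V^*$ is $s$-sparse.*

In the next result the chain is given. Only the dictionary and the reward are constructed.

**Theorem 2 (Lower bound for every chain).** *Let $H$ be infinite-dimensional, let $s\ge64$, and put $\mu_0=1/(400h)$. There are a finite dictionary with Gram matrix between $\mu_0I$ and $I$, and a reward with nonzero $s$-sparse value function, such that Algorithm 1 selects no feature of the support in its first*
$$N\ \ge\ \frac{s}{200}\,e^{\Lambda_s/30}$$
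*steps. Moreover, $\|V_k-V^*\|^2\ge\mu_0\|V^*\|^2$ for all $k\le N$.*

Let $m^*(s,\mu)$ be the worst-case number of steps until $V_m=V^*$. The worst case is taken over dictionaries with $\|\varphi_j\|\le1$ and Gram matrix at least $\mu I$, over $s$-sparse value functions, and over tie-breaking rules.

**Corollary 1 (Characterization).** *Let $H$ be infinite-dimensional, and fix $\gamma$ and $\mu\le\mu_0$. For $s\ge64$,*
$$\frac{s}{200}\,e^{\Lambda_s/30}\ \le\ m^*(s,\mu)\ \le\ C_{\gamma,\mu}\,s\,e^{C_\gamma\Lambda_s}.$$
*Furthermore, as $s\to\infty$:*

1. *$m^*(s,\mu)=O(s)$ if and only if $\sum_{j\ge1}\sigma_j(P-P^*)/j<\infty$.*
2. *$m^*(s,\mu)=s^{1+o(1)}$ if and only if $P-P^*$ is compact.*
3. *For every chain, $m^*(s,\mu)\le s^{\pi/(2\arccos\gamma)+o(1)}$.*

**Comment 3.** The conditions in parts 1 and 2 do not depend on the discount factor, and they place no restriction on the symmetric part of $P$.

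**Theorem 3 (The constant $2/\pi$ is optimal).** *For each $\gamma$ there is $c_\gamma>0$ with the following property. For every $s$, there are a deterministic finite cycle, an orthonormal dictionary and a nonzero $s$-sparse value function for which Algorithm 1 selects no feature of the support in its first $\lfloor c_\gamma s^{\pi/(2\arccos\gamma)}\rfloor$ steps.*

**Comment 4.** We have $\Lambda_m\le\omega(1+\log m)$ and $(1-2\omega/\pi)^{-1}=\pi/(2\arccos\gamma)$. Thus Theorem 1 fails if $2/\pi$ in (2) is replaced by a smaller constant.

### 4.2. Guarantees without Conditions on the Chain

**Theorem 4.** *Suppose that Assumption 1 holds.*

*(a) Let the features have pairwise disjoint supports, and let Assumption 2 hold at level $m+s$. If $m>2^{14}h^4s/\mu$, then Algorithm 1 satisfies $\|V_m-V^*\|\le16h^{3/2}\eta$.*

*(b) Let $M\ge2^{10}h^2s/\mu$, and let Assumption 2 hold at level $kM+s$. Then Algorithm 2 satisfies*
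$$\|V_k-V^*\|\le\max\Big\{\sqrt h\,\Big(1-\frac1{2h}\Big)^k\|V^*\|,\ 16h^{3/2}\eta\Big\}.$$

**Comment 5.** Part (a) covers indicator features and state aggregation. Painter-Wakefield and Parr force arbitrarily many wrong indicator features by copying a transient state. There is no conflict, because their weighting of the states is not invariant.

**Comment 6.** By part (b), $O(h^3\mu^{-1}s\log(2h/\varepsilon))$ features give relative error $\varepsilon\in(0,1)$ for an $s$-sparse value function on any chain. The superlinear behavior in Theorems 2 and 3 therefore comes from refitting after every selection.

### 4.3. Estimation from Sampled Transitions

Let $(X_i,Y_i,X_i')$, $i=1,\dots,n$, be i.i.d. Here $X_i\sim\nu$, $X_i'$ is the next state, and $\mathbb E[Y_i\mid X_i]=R(X_i)$. Empirical OMP-TD is Algorithm 1 with $\langle R-AV,w\rangle$ replaced by
$$\frac1n\sum_{i=1}^n\big(Y_i+\gamma V(X_i')-V(X_i)\big)w(X_i).$$
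Denote its iterates by $\hat V_k$.

**Assumption 3 (Boundedness).** The features, the function $f$ and the rewards $Y_i$ are bounded in absolute value by $B_0$.

**Theorem 5 (Finite-sample bound).** *Suppose that Assumptions 1 and 3 hold and that Assumption 2 holds at level $m+s$. For $\alpha\in(0,1)$, put $\lambda_n=3B_0^2\sqrt{2\log(4p^2/\alpha)/n}$. Assume*
$$m\ge C_1h^{11}(1+\Lambda_m)^7e^{4\Lambda_m/\pi}\frac s\mu,\qquad \frac{(m+s)\lambda_n}{\mu}\le\frac1{2h(1+\log m)}.$$
*Then, with probability at least $1-\alpha$, the first $m$ iterates are well defined and*
$$\|\hat V_m-V^*\|\le Ch^{5/2}\Big(\eta+\lambda_n\sqrt{m/\mu}\Big).$$

**Comment 7.** Suppose that $\Lambda_\infty<\infty$, and fix $\gamma,\mu,B_0,\alpha$. We may take $m\asymp s$. The squared error is then $O(\eta^2+s\log(2p)/n)$, provided that $s^2\log^2(2s)\log(2p)/n\to0$. Only one successor is needed for each sampled state.

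## 5. Application: Classes of Markov Chains

**Reversible chains.** Here $\Lambda_m=0$, so $O(h^{11}s/\mu)$ steps suffice.

**Low-rank transitions.** If $P$ has rank $d$, then $\Lambda_\infty\le\omega(1+\log2d)$. Compared with the reversible case, the bound grows by $d^{2\omega/\pi}$ times logarithmic factors. This is sublinear in $d$.

**Noisy dynamics.** Suppose that the transitions have a density $q$ with respect to $\nu$, and that $D^2=\iint q^2\,d\nu\,d\nu<\infty$. Then $\sigma_j(T)\le hD/\sqrt j$. Splitting the sum at $j_0=\lceil h^2D^2\rceil$ gives
$$\Lambda_\infty\le\omega(1+\log j_0)+2.$$
OMP-TD therefore needs at most $s/\mu$ times a polynomial in $h$ and $D$ steps. This includes stable linear systems with nondegenerate Gaussian noise.

**Deterministic dynamics.** For rotation of the circle by an irrational angle $\vartheta$, the eigenvalues of $P-P^*$ are $2i\sin(2\pi k\vartheta)$. The operator is not compact, so $m^*(s,\mu)\ge s^{1+c}$ for some $c>0$ and all large $s$. Adding any noise with a bounded density restores $m^*(s,\mu)=O(s)$.

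## 6. Conclusion

For well-conditioned dictionaries, OMP-TD has the linear recovery guarantee of OMP exactly when the non-reversible part of the transition operator lies in the Matsaev ideal. Noisy and low-rank dynamics meet this condition. On other chains, linear dependence on the sparsity can be recovered through disjointly supported features or delayed refitting.

Our results concern the invariant measure and do not cover off-policy sampling. For an individual chain, they determine $\log(m^*/s)$ up to additive and multiplicative constants. We identify the exact exponent only in the worst case over chains.

## Appendix A. Proofs of the Main Results

Lemmas 1–3 and Theorem 1 use only that $P$ is a contraction on a real Hilbert space. The first bound in Lemma 1 is the standard LSTD approximation bound, which goes back to Tsitsiklis and Van Roy (1997).

**Lemma 1 (Residuals).** *Let $V$ be the LSTD solution on $W$, and let $\Pi$ be the orthogonal projection onto $W$. Put $\rho=R-AV$, $g=(I-\Pi)V^*$ and $d=\|g\|$. Then*
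$$\|V-V^*\|\le\sqrt h\,d,\qquad\|\rho-g\|\le\gamma d.$$
*In particular, $\|\rho\|\le2d$ and $\langle\rho,V^*\rangle\ge d^2/h$.*

*Proof.* Put $e=V^*-V$, so that $\rho=e-\gamma Pe$ and $(I-\Pi)e=g$. Equation (1) gives $\Pi e=\gamma\Pi Pe$. Hence
$$\|e\|^2=d^2+\|\Pi e\|^2\le d^2+\gamma^2\|e\|^2,$$
which proves the first bound. Next, $\rho-g=-\gamma(I-\Pi)Pe$, so
$$\|\rho-g\|^2\le\gamma^2\|e\|^2-\|\Pi e\|^2\le\gamma^2d^2 .$$
Finally, $\langle\rho,V^*\rangle=\langle\rho,g\rangle$. ∎

The next lemma is the main estimate. We place $A$ at the center of an analytic family whose boundary values have skew parts of small rank. Letting the estimate vary along the boundary is the principle of interpolation for families of spaces (Coifman et al., 1982).

**Lemma 2 (Increments).** *Let $W_0\subset\dots\subset W_N$ be subspaces with $\dim W_N\le m$, and let $V_0,\dots,V_N$ be their LSTD solutions. Then*
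$$\sum_{k=1}^N\|V_k-V_{k-1}\|^2\le Ch^8(1+\Lambda_m)^7e^{2\Lambda_m/\pi}\,\|V_N-V_0\|^2 .$$

*Proof.* **Step 1: Reduction.** Complexify $W_N$ and give it the inner product $[u,v]=\langle Su,v\rangle$, with norm $|\cdot|$. In this proof, adjoints and the projections $\Pi_k$ onto $W_k$ refer to this inner product.

Define $B_*$ on $W_N$ by $[B_*u,v]=\langle Au,v\rangle$. The operator $B_*-I$ is unitarily equivalent to a compression of the skew-adjoint operator $T$. Thus, in an orthonormal basis,
$$B_*=\operatorname{diag}\big(e^{i\theta_j}/\cos\theta_j\big),\qquad|\theta_j|\le\omega_j,\quad j\le\dim W_N .$$
In particular, $|B_*|\le1/\cos\omega\le\sqrt h$.

Let $\delta_k=V_k-V_{k-1}$. Let $u_k$ be the unit vector in the direction of $(\Pi_k-\Pi_{k-1})\delta_k$, or zero if this vector vanishes. Since $\Pi_{k-1}B_*\delta_k=0$,
$$|\delta_k|^2=\operatorname{Re}[B_*\delta_k,(\Pi_k-\Pi_{k-1})\delta_k]\le\sqrt h\,|\delta_k|\,\big|[\delta_k,u_k]\big| .$$

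Put $y=B_*(V_N-V_0)$. For any $B$ with positive definite Hermitian part, let $x_k(B)\in W_k$ solve $\Pi_k(Bx_k-y)=0$. Define the vector
$$c(B)=\big([x_k(B),u_k]\big)_{k=1}^N .$$
We have $x_k(B_*)=V_k-V_0$, and $u_k$ is orthogonal to $W_{k-1}$. Therefore
$$\sum_k|\delta_k|^2\le h\,\|c(B_*)\|_2^2. \tag{3}$$

**Step 2: A skew part of small rank.** Suppose that $B=D+Z$, where $D=D^*\succeq\lambda I$, $Z^*=-Z$, $|B|\le L$ and $\operatorname{rank}Z\le r$. We claim that
$$\|c(B)\|_2^2\le2L^2\lambda^{-4}(1+r)\,|y|^2. \tag{4}$$

Let $w_k\in W_k$ solve $\Pi_kDw_k=u_k$. For $l<k$ we have $[Dw_k,w_l]=[u_k,w_l]=0$. Also, $[Dw_k,w_k]\le1/\lambda$. Bessel's inequality for the orthogonal vectors $D^{1/2}w_k$ gives
$$\sum_k|[v,w_k]|^2\le|v|^2/\lambda^2\quad\text{for every }v.$$
Applying this to the columns of $Z$ gives $\sum_k|Z^*w_k|^2\le rL^2/\lambda^2$. Now
$$[x_k,u_k]=[Dx_k,w_k]=[y,w_k]-[x_k,Z^*w_k],\qquad|x_k|\le|y|/\lambda .$$
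Hence $\|c(B)\|_2\le\lambda^{-1}|y|\,(1+L\sqrt r/\lambda)$. Since $L\ge\lambda$, this implies (4).

**Step 3: An analytic family.** Set
$$\varepsilon=\frac1{4\sqrt h\,(1+\Lambda_m)} .$$
For $\theta_j\ne0$, put $a_j=4|\theta_j|/((1-\varepsilon)(2+\varepsilon))$. Let $p_j$ be the even function on $[-\pi,\pi]$ that equals $(1-\varepsilon)\pi/2$ on $[0,a_j]$, vanishes beyond $(1+\varepsilon)a_j$, and is linear in between. It is well defined because
$$(1+\varepsilon)a_j\le2(1+3\varepsilon)\omega_j\le\pi, \tag{5}$$
where we used $\pi/2-\omega=\arccos\gamma\ge\sqrt{2/h}$. The mean of $p_j$ is $|\theta_j|$.

Extend $p_j$ periodically. It is Lipschitz, so there is a function $g_j$, analytic in the unit disc and continuous on its closure, with $\operatorname{Re}g_j(e^{it})=p_j(t)$ and $g_j(0)=|\theta_j|$. The formula for the conjugate function gives
$$|\operatorname{Im}g_j(e^{it})|\le\frac1\pi\int_0^\pi\frac{|p_j(t-u)-p_j(t+u)|}{u}\,du\le1+\frac12\log\frac1\varepsilon+2 .$$
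The three terms come from the ranges $u\le\varepsilon a_j$, $\varepsilon a_j<u\le a_j$ and $u>a_j$. On these ranges we use, respectively, the slope, the height and the integral of $p_j$. For $\theta_j=0$, set $g_j=0$.

Define
$$B(z)=\operatorname{diag}\big(e^{\,i\operatorname{sgn}(\theta_j)g_j(z)}/\cos\theta_j\big).$$
Then $B(0)=B_*$. By the maximum principle, the bounds on $\operatorname{Re}g_j$ and $\operatorname{Im}g_j$ hold on the closed disc. Since $\cos((1-\varepsilon)\pi/2)\ge\varepsilon$, every $B(z)$ satisfies the bounds of Step 2 with
$$\lambda=e^{-3}\varepsilon^{3/2},\qquad L=e^3\sqrt{h/\varepsilon}.$$
The $j$th entry of $B(e^{it})$ is real whenever $p_j(t)=0$. By (5), the skew part of $B(e^{it})$ has rank at most
$$r(t)=\#\{j\le m:\ |t|<2(1+3\varepsilon)\omega_j\}.$$

**Step 4: Averaging.** The sequence $\omega_j$ is nonincreasing, and $\log(1+r)\le\sum_{j\le r}1/j$. Hence
$$\frac1{2\pi}\int_{-\pi}^\pi\log(1+r(t))\,dt\le\frac2\pi(1+3\varepsilon)\Lambda_m\le\frac2\pi\Lambda_m+1 .$$
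The map $z\mapsto c(B(z))$ is analytic in the disc and continuous on its closure. The logarithm of its norm is therefore subharmonic. Applying (4) on the boundary yields
$$\|c(B_*)\|_2^2\le Ch\,\varepsilon^{-7}e^{2\Lambda_m/\pi}|y|^2 .$$
Combine this with (3), with $|y|^2\le h|V_N-V_0|^2$, and with $\|v\|^2/h\le|v|^2\le2\|v\|^2$. ∎

For either algorithm, write
$$d_k=\operatorname{dist}(V^*,W(J_k)),\qquad U_k=\operatorname{supp}(\beta)\setminus J_k .$$
If $d_k\ge\eta$, Assumption 2 implies
$$\|\beta_{U_k}\|_2\le\operatorname{dist}(f,W(J_k))/\sqrt\mu\le2d_k/\sqrt\mu. \tag{6}$$
For Algorithm 1, let $b_k=\max_j|\langle\rho_k,\varphi_j\rangle|$.

The next proof tests the residual against the unselected part of the support, as in Zhang (2011) and Kueck et al. (2021). Charging the steps at each scale to support elements selected later also has its origin in Zhang's analysis.

**Lemma 3 (Counting steps).** *Suppose that Assumption 1 holds and that Assumption 2 holds at level $m+s$. Suppose also that $\sum_{k=l}^{m-1}b_k^2\le Qd_l^2$ for every $l<m$. If $m>2^{10}h^2Qs/\mu$, then $d_m\le16h\eta$.*

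*Proof.* Assume that $d_m>16h\eta$. For $k<m$, the residual is orthogonal to the selected features. Lemma 1 therefore gives
$$b_k\|\beta_{U_k}\|_1\ge\langle\rho_k,f\rangle\ge d_k^2/h-2d_k\eta\ge d_k^2/(2h). \tag{7}$$

Put $\Delta_i=2^{-i}d_0$. Phase $i$ consists of the $k<m$ with $\Delta_i/2<d_k\le\Delta_i$. Let $N_i$ be its size. If the phase is nonempty, let $k_i$ be its first index and put $a_i=\|\beta_{U_{k_i}}\|_1$. By (7), $b_k\ge\Delta_i^2/(8ha_i)$ throughout the phase. The hypothesis with $l=k_i$ then gives
$$N_i\le64h^2Q\,(a_i/\Delta_i)^2 .$$

Assign each $j\in U_0$ to the last nonempty phase $l$ for which $j\in U_{k_l}$. Let $n_l$ be the number assigned to phase $l$, so that $\sum_ln_l\le s$. By (6) and the Cauchy–Schwarz inequality,
$$\frac{a_i}{\Delta_i}\le\frac2{\sqrt\mu}\sum_{l\ge i}2^{-(l-i)}\sqrt{n_l}.$$
Young's convolution inequality gives $\sum_i(a_i/\Delta_i)^2\le16s/\mu$, where the sum is over nonempty phases. Thus $m=\sum_iN_i\le2^{10}h^2Qs/\mu$, a contradiction. ∎

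**Proof of Theorem 1.** Let $\varphi$ be the feature added to $J_k$. It is orthogonal to $\rho_{k+1}$, so
$$b_k=|\langle A(V_{k+1}-V_k),\varphi\rangle|\le2\|V_{k+1}-V_k\| .$$
By Lemma 1, $\|V_m-V_l\|\le2\sqrt h\,d_l$. Lemma 2, applied to $W(J_l)\subset\dots\subset W(J_m)$, verifies the hypothesis of Lemma 3 with
$$Q=Ch^9(1+\Lambda_m)^7e^{2\Lambda_m/\pi}.$$
For $C_0$ large enough, (2) gives $d_m\le16h\eta$. Lemma 1 completes the proof. ∎

For the lower bound, we need systems in which each residual coordinate is largest at the moment it is eliminated.

Let $B$ be a real matrix with positive definite symmetric part, and let $y$ be a vector. Let $x^k$ be supported on the first $k$ coordinates and chosen so that $r^k=y-Bx^k$ vanishes on them. Call $(B,y)$ *ordered, with heights* $z_j>0$, if all pivots of Gaussian elimination in the natural order equal $1$ and
$$r^{j-1}_j=z_j,\qquad|r^k_j|\le z_j\quad(0\le k<j).$$
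An ordered pair $(G,u)$ is a *cell* if $\|u\|_2=1$, $Gu=G^\top u=u$, and all its partial solutions satisfy $u^\top x^k\in[0,1]$.

**Lemma 4 (Substitution).** *Let $(B,y)$ be ordered with heights $z_j$. For each coordinate $j$, let $(G_j,u_j)$ be a cell with heights $z^{(j)}_i$. Let $E$ map $e_j$ to $u_j$, placed in the $j$th block, and put*
$$B'=E(B-I)E^\top+\bigoplus_jG_j,\qquad y'=Ey .$$
*Then $B'$ is orthogonally equivalent to $B\oplus\bigoplus_jG_j|_{u_j^\perp}$. In lexicographic order, $(B',y')$ is ordered with heights $z_jz^{(j)}_i$.*

*Proof.* The first claim follows from $G_ju_j=G_j^\top u_j=u_j$.

This decomposition respects the blocks. Eliminating the first $j-1$ blocks therefore leaves a system of the same form, with $B$ replaced by its Schur complement and $y$ by $r^{j-1}$. The leading entry of that Schur complement is $1$. So the leading block of the remaining system is $G_j$, with right-hand side $z_ju_j$. The pivots and residuals within block $j$ are those of $(G_j,z_ju_j)$.

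During the elimination of block $j$, the residual on a later block $l$ is
$$\big((1-\theta)r^{j-1}_l+\theta r^j_l\big)u_l .$$
Here $\theta\in[0,1]$ is the inner product of $u_j$ with the current partial solution of the cell. The $i$th entry has absolute value at most $z_l|(u_l)_i|\le z_lz^{(l)}_i$. ∎

**Proof of Theorem 2.**

**Step 1: Two cells.** The identity matrix of size $n$, with $u=n^{-1/2}\mathbf 1$, is a cell with heights $n^{-1/2}$.

For $0\le t\le1/8$ and $t'=t/(1+t)$, let
$$G(t)=\begin{pmatrix}1&0&0\\-t&1&0\\t&-t'&1\end{pmatrix}\begin{pmatrix}1&t'&-t'\\0&1&t\\0&0&1\end{pmatrix}=\begin{pmatrix}1&t'&-t'\\-t&1-tt'&t+tt'\\t&tt'-t'&1-2tt'\end{pmatrix}.$$
Its pivots equal $1$. Since $t-t'=tt'$, all its row and column sums equal $1$. The Frobenius norm gives $\|G(t)-I\|\le3t$.

For the right-hand side $(1,1,1)$, elimination proceeds as follows.

| $k$ | $x^k$ | $r^k$ |
|---|---|---|
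| 0 | $(0,0,0)$ | $(1,1,1)$ |
| 1 | $(1,0,0)$ | $(0,1+t,1-t)$ |
| 2 | $(1-t,1+t,0)$ | $(0,0,1)$ |
| 3 | $(1,1,1)$ | $(0,0,0)$ |

Thus $(G(t),\mathbf 1/\sqrt3)$ is a cell with heights $(1,1+t,1)/\sqrt3$.

**Step 2: Repeated substitution.** Let $L$ be the largest integer with $64\cdot3^L\le s$, and put
$$t_l=\omega_{4\cdot3^l}/16<1/8.$$
Start with $B=1$ and $y=1$. For $l=1,\dots,L$, substitute the cell $G(t_l)$ for every coordinate. The resulting heights satisfy
$$z_j^2\ge3^{-L},\qquad\sum_jz_j^2=\prod_{l=1}^L\frac{2+(1+t_l)^2}{3}\ge\exp\Big(\frac1{26}\sum_{l=1}^L\omega_{4\cdot3^l}\Big).$$

Group the terms of $\Lambda_s$ into the ranges $4\cdot3^l<j\le4\cdot3^{l+1}$. Since $s<16\cdot4\cdot3^{L+1}$,
$$\Lambda_s\le\frac\pi2\Big(\sum_{j\le12}\frac1j+\log16\Big)+\log3\sum_{l=1}^L\omega_{4\cdot3^l}\le10+\log3\sum_{l=1}^L\omega_{4\cdot3^l}.$$
As $26\log3<30$, it follows that $\sum_jz_j^2\ge e^{(\Lambda_s-10)/30}$.

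Finally, substitute for coordinate $j$ the identity cell of size $\lfloor sz_j^2/64\rfloor\ge1$. Call the resulting ordered pair $(B,y)$. Its dimension $N$ satisfies
$$N\ge\frac s{128}\sum_jz_j^2\ge\frac s{200}e^{\Lambda_s/30},$$
and its heights $\zeta_1,\dots,\zeta_N$ lie in $[8/\sqrt s,\,8\sqrt2/\sqrt s]$. Also, $\|y\|_2=1$ and $By=B^\top y=y$.

By Lemma 4, $B$ is orthogonally equivalent to the direct sum of an identity matrix and $2\times2$ blocks. Level $l$ contributes $3^{l-1}$ blocks, each within $3t_l$ of the identity. In particular, the symmetric part of $B$ lies between $I/2$ and $3I/2$.

**Step 3: The greedy path.** On $\mathbb R^N\oplus\mathbb R^s$, use the operator $\tilde B=B\oplus I$ in place of $A$. Choose numbers
$$8/\sqrt s>w_1>\dots>w_N>6/\sqrt s .$$
Take the features and target
$$\xi_i=\big((w_i/\zeta_i)e_i,\,0\big)\ \ (i\le N),\qquad\psi_j=(y/\sqrt s,\,e_j)\ \ (j\le s),\qquad v^*=\frac1{\sqrt s}\sum_j\psi_j .$$

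Suppose that $\xi_1,\dots,\xi_k$ have been selected, with $k<N$. The residual is then $(r^k,\mathbf 1/\sqrt s)$. Its inner product with $\xi_{k+1}$ equals $w_{k+1}$. Its inner product with any later $\xi_i$ is at most $w_i<w_{k+1}$ in absolute value.

Its inner product with $\psi_j$ equals $(2-y^\top x^k)/\sqrt s$. Since $\|x^k\|_2\le2$, this is at most $4/\sqrt s$ in absolute value. By induction, the algorithm selects $\xi_1,\dots,\xi_N$ in this order.

The map from coefficients to combinations of features is a diagonal matrix with entries in $[1/2,1]$, followed by a shear. The shear and its inverse have norm at most $2$. The Gram matrix thus lies between $I/16$ and $4I$.

**Step 4: Transfer to the given chain.** Let $\tilde S$ and $\tilde K$ be the symmetric and skew parts of $\tilde B$, and put $\tilde T=\tilde S^{-1/2}\tilde K\tilde S^{-1/2}$. In an orthonormal basis, $\tilde T$ consists of skew $2\times2$ blocks and zeros. List the nonzero blocks by level. If the $i$th block has level $l$ and norm $\lambda_i$, then
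$$i\le3^l/2,\qquad\lambda_i\le6t_l<\sigma_{4\cdot3^l}(T).$$

We choose orthonormal vectors in $H$ for these blocks successively. Let $F$ be the orthogonal complement of the $2(i-1)$ vectors already chosen and of their images under $T$. Its codimension is at most $4(i-1)$. Hence $T-\Pi_FT\Pi_F$ has rank at most $8(i-1)$, and
$$\|\Pi_FT\Pi_F\|\ge\sigma_{8i-7}(T)>\lambda_i .$$
Choose a unit vector $x\in F$ with $\|\Pi_FTx\|>\lambda_i$. The vector $\Pi_FTx$ is orthogonal to $x$, and $F$ is infinite-dimensional. So there is a unit vector $x'\in F$, orthogonal to $x$, with $\langle Tx,x'\rangle=\lambda_i$. By the definition of $F$ and skew-adjointness, all cross terms with earlier vectors vanish.

For each zero direction of $\tilde T$, choose any unit vector in the corresponding complement $F$. This produces an isometry $\iota_0$ with $\iota_0^*T\iota_0=\tilde T$.

Put $\iota=S^{-1/2}\iota_0\tilde S^{1/2}$. Then
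$$\iota^*A\iota=\tilde B,\qquad\tfrac14\|x\|_2^2\le\|\iota x\|^2\le\tfrac{3h}2\|x\|_2^2 .$$
Map the features and $v^*$ into $H$ by $(6h)^{-1/2}\iota$, and set $R=AV^*$. The Gram matrix now lies between $I/(384h)$ and $I$. All inner products used by the algorithm are multiplied by the same positive number, so its selections are unchanged.

For $k\le N$, no support feature has been selected. Thus $\|V_k-V^*\|^2\ge\mu_0\|\beta\|_2^2\ge\mu_0\|V^*\|^2$. ∎

**Proof of Corollary 1.** The lower bound is Theorem 2.

For the upper bound, choose $b\in(2/\pi,1/\omega)$. Then $(1+\Lambda)^7e^{2\Lambda/\pi}\le C_be^{b\Lambda}$ for all $\Lambda\ge0$. For $m\ge s$, we have $\Lambda_m\le\Lambda_s+\omega\log(m/s)$. Hence (2) holds once
$$(m/s)^{1-b\omega}\ge C_0C_bh^{11}e^{b\Lambda_s}/\mu. \tag{8}$$
This proves the upper bound.

Part 1 now follows from Comment 2. For part 2, note that $\Lambda_s=o(\log s)$ if and only if $\omega_j\to0$, which is equivalent to compactness of $P-P^*$. For part 3, insert $\Lambda_s\le\omega(1+\log s)$ in (8) and let $b$ decrease to $2/\pi$. ∎

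**Proof of Theorem 3.** Put
$$\tau=\omega/\pi,\qquad a=\tfrac12-\tau=\frac{\arccos\gamma}\pi,\qquad\kappa=\frac{\sin\omega\cos\omega}\pi .$$
On $\ell^2(\mathbb Z)$, consider the classical Cauchy–Toeplitz operator
$$\mathcal C_{jl}=\frac{\kappa}{\tau-j+l}.$$
Its symbol is $\cos\omega\,e^{i\tau(t-\pi)}$ for $0<t<2\pi$. The squared distance of the symbol from $1$ is
$$1+\cos^2\omega-2\cos\omega\cos(\tau(t-\pi))<\gamma^2 .$$
Therefore $\|I-\mathcal C\|\le\gamma$, with strict inequality for every finite-dimensional compression.

Let $v=\sum_{l=1}^Nl^{-\tau}e_{-l}$, so that $\|v\|^2\le N^{2a}/(2a)$. For $k<N$, let $r^k$ be the LSTD residual for the operator $\mathcal C$, the target $v$ and the subspace spanned by $e_1,\dots,e_k$. For $j>k$, we claim that
$$-r^k_j=\kappa\prod_{i=1}^k\frac{j-i}{j-i-\tau}\ \sum_{l=1}^N\frac{l^{-\tau}}{j+l-\tau}\prod_{i=1}^k\frac{l+i}{l+i-\tau}. \tag{9}$$
To see this, consider the rational function
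$$\frac1{x+l}\prod_{i=1}^k\frac{(x-i+\tau)(l+i)}{(x-i)(l+i-\tau)} .$$
It equals $1/(x+l)$ plus a linear combination of the functions $1/(x-i)$, $i\le k$. It vanishes at $x=i-\tau$ for $i\le k$. Evaluating at $x=j-\tau$ and summing over $l$ gives (9).

The right-hand side of (9) is positive and strictly decreasing in $j$. At $j=k+1$, the first product is at least $\prod_{i\le k}(1+1/i)^\tau=(k+1)^\tau$. The terms with $l\le k+1$ contribute at least $(k+1)^{-\tau}/2$ to the sum. Hence $|r^k_{k+1}|\ge\kappa/2$.

Compress $\mathcal C$ to $\operatorname{span}(e_1,\dots,e_N,v)$ and take the direct sum with the identity on $\mathbb R^{s-1}$. Choose an orthonormal basis $\psi_1,\dots,\psi_s$ of $\operatorname{span}(v)\oplus\mathbb R^{s-1}$ with $\langle\psi_i,v\rangle=\|v\|/\sqrt s$. The dictionary consists of $e_1,\dots,e_N$ and the $\psi_i$.

By Lemma 1, $|\langle r^k,\psi_i\rangle|\le2\|v\|/\sqrt s$. This is smaller than $\kappa/2$ if $N^a<\kappa\sqrt{2as}/4$. For such $N$, the algorithm selects $e_1,\dots,e_N$ first. This allows $N=\lfloor c_\gamma s^{1/(2a)}\rfloor$.

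It remains to realize the system on a cycle. Its matrix is $I-\gamma Q$ on some $\mathbb R^d$, with $\|Q\|<1$. Choose an integer $L\ge2$ such that $Q'=Q/(1-1/L)$ is a contraction. Let
$$O=\begin{pmatrix}Q'&(I-Q'Q'^\top)^{1/2}\\(I-Q'^\top Q')^{1/2}&-Q'^\top\end{pmatrix}$$
be its orthogonal dilation (Halmos, 1950).

Let the chain run cyclically through the states $(i,t)\in\{1,\dots,2d\}\times\{0,\dots,L\}$ in lexicographic order. For $x\in\mathbb R^d$, define $F_x(i,t)=(O^t(x,0))_i$ for $t<L$, and $F_x(i,L)=0$. Summing over the states gives
$$\sum F_xF_{x'}=L\langle x,x'\rangle,\qquad\sum(PF_x)F_{x'}=(L-1)\langle Q'x,x'\rangle=L\langle Qx,x'\rangle .$$
After normalization, $x\mapsto F_x$ is an isometry into $L^2$ of the uniform measure, and it compresses $P$ to $Q$. It therefore preserves the run of the algorithm. ∎

**Proof of Theorem 4.** (a) Let $q_1,\dots,q_m$ be the selected features, normalized to unit length. (If the dictionary is exhausted earlier, then $d_m\le\eta$ and we are done.) Both $(q_i)$ and $(|q_i|)$ are orthonormal. Hence the matrix $\bar P_{ij}=\langle|q_i|,P|q_j|\rangle$ has norm at most $1$. Since $P$ preserves nonnegativity, $|\langle q_i,Pq_j\rangle|\le\bar P_{ij}$.

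Fix $l<m$ and put $y_i=|\langle\rho_l,q_i\rangle|$. For $l\le k<m$, let
$$c_k=\langle V_{k+1}-V_k,q_{k+1}\rangle=\langle V_{k+1}-V_l,q_{k+1}\rangle .$$
The difference $V_{k+1}-V_l$ is the LSTD solution for the reward $\rho_l$. Expanding it in a Neumann series gives
$$|c_k|\le\big((I-\gamma\bar P)^{-1}y\big)_{k+1}.$$
Thus $\sum_{k\ge l}c_k^2\le h^2\|\rho_l\|^2\le4h^2d_l^2$.

Write $\delta=V_{k+1}-V_k$ and $z=\langle\rho_k,q_{k+1}\rangle$. The projection of $A\delta$ onto $W(J_{k+1})$ is $zq_{k+1}$, so $\|\delta-zq_{k+1}\|\le\|\delta\|$. This gives $z^2\le2zc_k$, and therefore $b_k\le|z|\le2|c_k|$. Apply Lemma 3 with $Q=16h^2$, followed by Lemma 1.

(b) By Lemma 1, it suffices to show that $d_l>16h\eta$ implies $d_{l+1}\le(1-1/(2h))d_l$ for each $l<k$. Suppose that this fails, and write $d=d_l$.

At any of the $M$ selections, let $\rho$ and $g$ be the projections of $\rho_l$ and $V^*$ onto $W(J)^\perp$. Lemma 1 gives $\|\rho-g\|\le\gamma d$ and $\|\rho\|\le2d$. Also, $\|g\|\ge d_{l+1}>(1-1/(2h))d$. Therefore
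$$\langle\rho,f\rangle\ge\|g\|(\|g\|-\gamma d)-2d\eta>\frac{d^2}{8h}.$$

By (6), $\|\beta_{U_l}\|_1\le2d\sqrt{s/\mu}$. The selected feature thus has inner product with $\rho$ exceeding $d\sqrt{\mu/s}/(16h)$ in absolute value. Each selection reduces $\|\rho\|^2$ by at least the square of this inner product. The total reduction is at most $4d^2$. Hence $M<2^{10}h^2s/\mu$, a contradiction. ∎

**Proof of Theorem 5.** Consider the empirical versions of the $p^2$ numbers $\langle A\varphi_k,\varphi_j\rangle$ and the $p$ numbers $\langle R-Af,\varphi_j\rangle$. Each is an average of i.i.d. terms bounded by $3B_0^2$. By Hoeffding's inequality, with probability at least $1-\alpha$ all are within $\lambda_n$ of their means. We work on this event.

Let $J\supset\operatorname{supp}\beta$ have at most $m+s$ elements. On $W=W(J)$, with the population inner product, the empirical equations define an operator $\hat A$ and a reward $\hat R$. Let $A_W$ be the compression of $A$ to $W$. Assumption 2 gives
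$$\|\hat A-A_W\|\le\delta:=\frac{(m+s)\lambda_n}{\mu},\qquad\|\hat R-\hat Af\|\le2\eta+\lambda_n\sqrt{\frac{m+s}{\mu}} .$$

Since $\delta\le1/(2h)$, we can write $\hat A=I-\gamma'P'$ with $\gamma'=(1+\gamma)/2$ and $\|P'\|\le1$. The corresponding horizon is $2h$. In particular, all empirical LSTD systems in the first $m$ steps are invertible.

The symmetric part of $\hat A$ is at least half that of $A_W$. The operator $\hat T$ of Definition 1 therefore satisfies
$$\sigma_j(\hat T)\le2(\sigma_j(T)+h\delta).$$
Since $\arctan$ is subadditive on $[0,\infty)$,
$$\hat\Lambda_m\le2\Lambda_m+2h\delta(1+\log m)\le2\Lambda_m+1 .$$

Now take $J=J_m\cup\operatorname{supp}\beta$. The empirical run is an exact run of Algorithm 1 on $W$, with dictionary $(\varphi_j)_{j\in J}$ and target $V^\circ=\hat A^{-1}\hat R$. This target satisfies
$$\|V^\circ-f\|\le\eta':=2h\Big(2\eta+\lambda_n\sqrt{(m+s)/\mu}\Big).$$
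For $C_1$ large enough, Theorem 1 applies and gives $\|\hat V_m-V^\circ\|\le16(2h)^{3/2}\eta'$. The triangle inequality and $s\le m$ complete the proof. ∎
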